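\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,cite,microtype}

\newcommand{\eqdef}{\triangleq}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Sharp Worst-Case Bounds for a Parametric Active-Set Algorithm for Monotone Generalized Nash Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give sharp bounds on the number of steps of gPAQ, the parametric active-set algorithm of Bemporad and Tatarenko~(2026) for strongly monotone linear-quadratic games with $n$ variables and $m$ shared inequalities. Their bound has order $m^n$ for fixed $n$. We replace it with a face count $U(m,n)$ of a cyclic polytope, of order $m^{\lceil n/2\rceil}$, and show that this order is attained for every strongly monotone pseudogradient and every choice of the homotopy vector. We then prove that the leading coefficient of $U(m,n)$ is attained if and only if $n\le4$. The worst case equals $U(m,n)$ for $n\le2$ and $U(m,n)-O(m)$ for $n=3,4$. For every $n\ge5$, a Ramsey-type obstruction keeps it below $U(m,n)$ by a constant fraction when $m$ is large. A symbolic perturbation extends the upper bounds to degenerate and merely monotone games.
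\end{abstract}

\section{Introduction}
Game-theoretic model predictive control requires solving a generalized Nash equilibrium problem (GNEP) within each sampling period, so the largest number of iterations a solver may need matters along with its typical speed. With quadratic costs and shared affine constraints (LQ-GNEPs), the variational equilibrium (v-GNE) solves an affine variational inequality~\cite{FP03}, and pivoting methods compute it exactly~\cite{Lem65,CF96}.

Bemporad and Tatarenko~\cite{BT26} recently carried the parametric active-set method for quadratic programming~\cite{Bes96,FKPBD14} over to LQ-GNEPs. Their main theorem states that, under strong monotonicity and in the absence of ties, the resulting algorithm gPAQ stops within
\begin{equation}
K_{\max}\eqdef\sum_{r=0}^{\min\{m,n\}}\binom mr
\label{eq:Kmax}
\end{equation}
steps, where $n$ is the number of variables and $m$ the number of inequalities. For fixed $n$, this bound grows as $m^n$. Some pivoting methods do need this order, for instance the least-index criss-cross method~\cite{FK04}.

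Lower bounds for parametric methods have a long history. Murty~\cite{Mur78} and Fathi~\cite{Fat79} found exponentially long complementary pivot paths, the latter for positive definite matrices, and exponential solution paths are known for support vector machines~\cite{GJM12} and the Lasso~\cite{MY12}. In those examples the dimension grows with the number of constraints. The closest result in fixed dimension is due to Amenta and Ziegler~\cite{AZ99}. Combining McMullen's Upper Bound Theorem~\cite{McM70} with deformed products, they showed that a linear program with a parametric cost has $\Theta(m^{\lfloor n/2\rfloor})$ breakpoints in the worst case. Whether monotone edge paths attain McMullen's bound itself is a finer question: they do up to dimension four, but not in dimension six with nine facets~\cite{PZ04}. We are not aware of corresponding results for gPAQ, whose feasible set moves and whose path crosses faces of all dimensions.

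In this paper we determine the worst-case order for gPAQ, and we decide in every dimension whether McMullen's bound is asymptotically attained. After recalling the algorithm (Section~\ref{sec:prelim}), we prove that the worst case is $(\Theta(m/n))^{\lceil n/2\rceil}$ for $m\ge n$, with absolute constants, whatever the strongly monotone costs of the players (Section~\ref{sec:count}). The upper bound $U(m,n)$ obtained from McMullen's theorem is exact for $n\le2$ and asymptotically exact for $n=3,4$. For $n\ge5$ we improve its leading coefficient, by showing that the stationarity condition forces the path to miss a fixed fraction of the sets of $\lceil n/2\rceil$ constraints. We then use classical perturbation arguments to cover ties and merely monotone games (Section~\ref{sec:ties}), and we discuss warm starts and equality constraints (Section~\ref{sec:warm}). The longer proofs are in the appendix.

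\subsection{Notation}
A prime denotes transposition, and $(a,b)$ is the column vector obtained by stacking $a$ and $b$. The $i$th row of $A$ is $a_i'$. For $J\subseteq\{1,\ldots,m\}$, we write $\bar J$ for its complement, $A_J$ and $b_J$ for the rows indexed by $J$, and $M_{JJ}$ for a principal submatrix. For a possibly asymmetric matrix, $C\succ0$ and $C\succeq0$ refer to its symmetric part. The open segment between two points is $]p,\tilde p[$. Throughout the paper,
\[
k\eqdef\lceil n/2\rceil .
\]

\section{Problem formulation and preliminaries}
\label{sec:prelim}
Let $x=(x_1,\ldots,x_N)\in\rr^n$ collect the decisions of $N$ players. Player $i$ minimizes $\frac12x_i'C_{ii}x_i+x_i'\sum_{j\ne i}C_{ij}x_j+c_i'x_i$ over $x_i$, with $C_{ii}$ symmetric, subject to the shared constraints $Ax\le b$, where $A\in\rr^{m\times n}$. A v-GNE is a point $x^\star$ such that
\begin{equation}
Ax^\star\le b,\qquad (Cx^\star+c)'(y-x^\star)\ge0\quad\text{whenever } Ay\le b.
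\label{eq:vi}
\end{equation}
The following assumption is in force everywhere except in Section~\ref{sec:ties}.

\begin{assumption}[Strong monotonicity]\label{ass:strong}
$C\succ0$.
\end{assumption}

\subsection{The parametric active-set method}
Given $d>0$, gPAQ tracks the solution of
\begin{equation}
Cx+tc+A'\lambda=0,\qquad 0\le\lambda\ \perp\ (1-t)d+tb-Ax\ge0
\label{eq:homotopy}
\end{equation}
from $t=0$ to $t=1$. It maintains an active set $J$, initially empty, with $A_J$ of full row rank. One \emph{step} follows the affine solution associated with $J$ until a multiplier in $J$ or a slack outside $J$ reaches zero. The index of a vanishing multiplier is dropped. A row $h$ that becomes tight is added if it is independent of the rows of $A_J$. If instead $a_h=A_J'\xi$, then $h$ replaces the index that minimizes $\lambda_i/\xi_i$ over $\xi_i>0$, and infeasibility is declared when $\xi\le0$.

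We call a run \emph{nondegenerate} if, at each breakpoint $t<1$, exactly one of these multipliers and slacks vanishes and the minimizer in the exchange rule, when needed, is unique. These are conditions ($a$)--($c$) of~\cite[Thm.~3.7]{BT26}, whose proof uses them only for $t<1$ and establishes the following.

\begin{theorem}[\cite{BT26}]\label{thm:BT}
A nondegenerate run produces breakpoints $0=t_0<\cdots<t_K$, with $t_{K-1}<1$, and distinct sets $J_0,\ldots,J_{K-1}$ with $A_{J_j}$ of full row rank, so that $K\le K_{\max}$. For $t_j<t<t_{j+1}$, it yields a solution of~\eqref{eq:homotopy} with positive multipliers on $J_j$ and positive slacks on $\bar J_j$. Either $t_K\ge1$ and $x(1)$ is the unique v-GNE, or $t_K<1$ and the constraints in~\eqref{eq:homotopy} are infeasible for all $t>t_K$.
\end{theorem}

For fixed $C$, $c$, and $d$, let $K^\star(m,n)$ be the largest number $K$ of steps of a nondegenerate run, over all $A$ and $b$. None of our bounds depends on $C$, $c$, or $d$, so we omit them from the notation.

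\subsection{Witnesses of active sets}
Let $B\eqdef C^{-1}\succ0$, $M\eqdef ABA'$, $q\eqdef b+ABc$, and $s\eqdef(1-t)/t$. Eliminating $x$ from~\eqref{eq:homotopy} and dividing the slacks and multipliers by $t$ gives
\begin{equation}
0\le\lambda\ \perp\ w\eqdef M\lambda+q+sd\ge0,
\label{eq:lcp}
\end{equation}
which is Lemke's homotopy~\cite{Lem65} with covering vector $d$. We allow any $s\in\rr$. Two solutions with the same $s$ satisfy $(\lambda-\tilde\lambda)'M(\lambda-\tilde\lambda)\le0$, so they have the same $A'\lambda$ and the same $w$. We can also write
\begin{equation}
w_i=\ell_i'p,\qquad \ell_i\eqdef(a_i,q_i,d_i),\qquad p\eqdef(BA'\lambda,1,s)\in\rr^{n+2}.
\label{eq:lift}
\end{equation}

An \emph{instance} for $B$ is a triple $(A,q,d)$ with $d>0$. A \emph{witness} of a set $J$ is a pair $(\lambda,s)$ with
\[
\lambda_J>0,\qquad\lambda_{\bar J}=0,\qquad w_J=0,\qquad w_{\bar J}>0 .
\]
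Deleting rows outside $J$ preserves a witness. We call $J$ \emph{regular} if it has a witness and $[M_{JJ}\ \,d_J]$ has full row rank. The sets $J_j$ in Theorem~\ref{thm:BT} are regular, since $M_{J_jJ_j}\succ0$.

We repeatedly use the following fact, which we call \emph{persistence}. Suppose that a linear system of full row rank has a solution satisfying finitely many strict linear inequalities. Then the same is true, with the rank still full, after any sufficiently small change of all coefficients. In particular, regular sets stay regular under small perturbations of the instance.

\begin{proposition}\label{prop:ties}
If $d$ lies in no subspace spanned by $q$ and $m-2$ columns of $[I\ \,{-M}]$, then the run is nondegenerate.
\end{proposition}
\begin{proof}
No tie can occur for $m=1$. For $m\ge2$, consider the first tie, at some $s>0$. If two of the $m$ entries of $(\lambda_J,w_{\bar J})$ vanish, then $(w,\lambda)$ has at most $m-2$ nonzero entries. If the exchange rule has two minimizers, with common ratio $\theta$, replace $\lambda_J$ by $\lambda_J-\theta\xi$ and set $\lambda_h=\theta$. This leaves $w$ unchanged and gives at most $(|J|-1)+(m-|J|-1)=m-2$ nonzero entries. In both cases, $sd=w-M\lambda-q$ puts $d$ in one of the stated subspaces.
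\end{proof}

\begin{proposition}\label{prop:realize}
If some instance for $B$ with $m$ rows has $K_0$ regular sets of cardinality at most $n$, then $K^\star(m,n)\ge K_0$.
\end{proposition}
\begin{proof}
Perturb $A$ so that any $n$ or fewer rows are independent. Subtract a large multiple of $d$ from $q$, so that each of the $K_0$ sets has a witness with $s>0$. Then perturb $d$ off the finitely many proper subspaces of Proposition~\ref{prop:ties}. Finally, scale the rows of $(A,q,d)$ by positive numbers to obtain the prescribed vector $d$, which only rescales slacks and multipliers, and set $b=q-ABc$. The run is nondegenerate.

For each of the $K_0$ sets $J$, the matrix $M_{JJ}$ is nonsingular, so $J$ has witnesses for all $t$ in an open subinterval of $(0,1)$. The constraints are feasible there, so this interval meets some $(t_j,t_{j+1})$. Uniqueness of $w$ gives $J=J_j$.
\end{proof}

\section{Counting the active sets along the path}
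\label{sec:count}

\subsection{Upper bounds}
For $m\ge n+2$, let $f_r(m,n)$ be the number of faces with $r$ vertices of the $(n+1)$-dimensional cyclic polytope with $m$ vertices, where $f_0=1$. By the Upper Bound Theorem~\cite{McM70}, a simplicial $(n+1)$-polytope with at most $m$ vertices has at most $f_r(m,n)$ such faces. The standard face formula~\cite[Ch.~8]{Zie95} gives
\begin{equation}
U(m,n)\eqdef\sum_{r=0}^nf_r(m,n)=\sum_{i=1}^{n+1}(2^i-1)\binom{m-n-2+i^*}{i^*},
\label{eq:U}
\end{equation}
where $i^*\eqdef\min\{i,n+1-i\}$. For $m\le n+1$ we set $U(m,n)\eqdef K_{\max}$. Formula~\eqref{eq:U} equals $m+1$, $4m-5$, and $(3m^2-5m+2)/2$ for $n=1,2,3$, respectively. For fixed $n$,
\begin{equation}
U(m,n)=\gamma_n\frac{m^k}{k!}+O(m^{k-1}),\qquad
\gamma_n\eqdef\begin{cases}2^k-1&\text{if }n=2k-1\\3\cdot2^k-2&\text{if }n=2k.\end{cases}
\label{eq:Uasym}
\end{equation}

An instance with $m\ge n+2$ is in \emph{general position} if any $n$ of the vectors $a_i$ are independent and any $n+2$ of the vectors $\ell_i$ are independent.

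\begin{lemma}\label{lem:faces}
In an instance in general position, at most $f_r(m,n)$ sets of cardinality $r\le n$ have a witness.
\end{lemma}
\begin{proof}
The points $\ell_i/d_i$ lie in an affine hyperplane of $\rr^{n+2}$, and any $n+2$ of them are affinely independent. Their convex hull is therefore a simplicial $(n+1)$-polytope with at most $m$ vertices. By~\eqref{eq:lift}, a witness of $J$ gives a linear function that vanishes at the points indexed by $J$ and is positive at the others. Hence $J$ indexes the vertices of a face.
\end{proof}

Lemma~\ref{lem:faces} uses only primal feasibility. It puts no restriction on the sets of cardinality $k$, because $f_k(m,n)=\binom mk$. The next lemma also uses stationarity and the sign of the multipliers.

\begin{lemma}\label{lem:ramsey}
For every $n\ge5$ there is an integer $L_n\ge n+2$ with the following property. In any instance in general position, for any $B$, every set of $L_n$ rows contains a subset of cardinality $k$ that has no witness.
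\end{lemma}
\begin{proof}
See Appendix~\ref{app:ramsey}.
\end{proof}

\subsection{Long paths}
Since $B\succ0$, there is a basis $e_1,\ldots,e_n$ with $e_j'Be_j=1$ and $e_j'Be_l=0$ for $j>l$: choose $e_1$, and recurse in the complementary subspace $\{a:a'Be_1=0\}$. By expressing the rows of $A$ in this basis, we may assume in all constructions that \emph{$B$ is unit upper triangular}.

The first construction adapts the deformed products of~\cite{AZ99} to~\eqref{eq:lcp}. Given $r$ rows, their \emph{chain sets} are the $2r$ sets $\varnothing$, $\{h\}$ for $1\le h\le r$, and $\{h,h+1\}$ for $1\le h<r$.

\begin{lemma}\label{lem:product}
Let $r\ge1$.

\noindent($i$) For $n=1$, there is an instance with $r$ rows whose chain sets are all regular.

\noindent($ii$) Let $B^0$ be obtained by deleting the first two rows and columns of $B$, and let $(A^0,q^0,d^0)$ be an instance for $B^0$. There is an instance for $B$ with $r$ additional rows in which $H\cup J$ is regular for every chain set $H$ of the new rows and every regular set $J$ of $(A^0,q^0,d^0)$.

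\noindent($iii$) For $r=1$, ($ii$) also holds when only the first row and column of $B$ are deleted.
\end{lemma}
\begin{proof}
($i$) Take $(a_h,q_h,d_h)=(1,h^2,h)$ and denote the multipliers by $\nu$. Then $w_h=\sum_i\nu_i+h^2+hs$. Define
\[
\phi\eqdef s+\sum_{h=1}^r2\nu_h/h .
\]
For each chain set $H$, the affine map $(\nu_H,s)\mapsto(w_H,\phi)$ is invertible. The equations $w_H=0$ give
\[
\begin{array}{lll}
H=\varnothing: & s=\phi, & w_i=i(i+\phi),\\[2pt]
H=\{h\}: & s=-2h-\phi, & w_i=(i-h)(i-h-\phi),\\[2pt]
H=\{h,h+1\}: & s=-2h-1, & w_i=(i-h)(i-h-1).
\end{array}
\]
The multipliers are $\nu_h=h(h+\phi)$ in the second case and $(\nu_h,\nu_{h+1})=\frac12h(h+1)(1+\phi,1-\phi)$ in the third. Thus $H$ is regular, and it has a witness for \emph{every} value $\phi\in(-1,1)$.

($ii$) Let $R,\epsilon>0$. Define the new rows $h$ and the old rows $i$ by
\[
\begin{array}{lll}
a_h=(1,\,2\epsilon R/h,\,0), & q_h=h^2, & d_h=h,\\[2pt]
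a_i=(0,\,d_i^0,\,a_i^0), & q_i=\epsilon q_i^0, & d_i=\epsilon Rd_i^0,
\end{array}
\]
and denote their multipliers by $\nu$ and $\epsilon\lambda$. Write the second row of $B$ as $[0\ \,1\ \,g']$, and set $z\eqdef d^0+A^0g$ and $M^0\eqdef A^0B^0A^{0\prime}$. The slacks satisfy
\begin{equation}
w_h=\sum_i\nu_i+h^2+hs+O(\epsilon),\qquad
\frac{w_{\rm old}}{\epsilon}=M^0\lambda+q^0+(R\phi+z'\lambda)d^0,
\label{eq:product}
\end{equation}
where $O(\epsilon)$ is a linear form in $(\nu,\lambda)$ with coefficients of order $\epsilon$.

Fix a witness $(\lambda,s^0)$ of each old regular set $J$. Choose $R$ so large that $\phi=(s^0-z'\lambda)/R$ lies in $(-1,1)$ for all of them. By the proof of ($i$), the limit of~\eqref{eq:product} as $\epsilon\to0$ has a solution with the equalities and strict inequalities required for $H\cup J$. Its equations have full row rank, as the invertible change of variables $(\nu_H,s,\lambda_J)\mapsto(w_H,R\phi+z'\lambda,\lambda_J)$ shows. Persistence gives the claim for small $\epsilon$.

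($iii$) Use instead $a_h=(1,0)$ and $a_i=(2\epsilon Rd_i^0,a_i^0)$, with the same $q$ and $d$. The limit system is the one in ($ii$) with $z=0$.
\end{proof}

In dimensions two to four, we use different constructions to reach the face count~\eqref{eq:U}.

\begin{lemma}\label{lem:planar}
For $n=2$ and $m\ge3$, there is an instance with at least $4m-5$ regular sets of cardinality at most two and at least $2m-5$ of cardinality three.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:planar}.
\end{proof}

\begin{lemma}\label{lem:quartic}
For $n\in\{3,4\}$, there are instances with $m$ rows and at least $\gamma_nm^2/2-O(m)$ regular sets of cardinality at most $n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quartic}.
\end{proof}

\subsection{Main result}
The following theorem sharpens~\cite[Thm.~3.7]{BT26} under the same hypotheses.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:strong} hold, let $c$ and $d>0$ be arbitrary, and let $k=\lceil n/2\rceil$. Then:
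\begin{itemize}
\item[($i$)] Every nondegenerate run of gPAQ returns the v-GNE or detects infeasibility within $U(m,n)$ steps. For $m\ge k$,
\[
(2^k-1)\Bigl\lfloor\frac mk\Bigr\rfloor^k\le K^\star(m,n)\le U(m,n)\le3\Bigl(\frac{2em}{k}\Bigr)^k .
\]
\item[($ii$)] If $n\le2$ or $m\le n+1$, then $K^\star(m,n)=U(m,n)$.
\item[($iii$)] $K^\star(m,3)=\frac32m^2-O(m)$ and $K^\star(m,4)=5m^2-O(m)$.
\item[($iv$)] If $n\ge5$ and $m\ge L_n$, then $K^\star(m,n)\le U(m,n)-\binom mk/\binom{L_n}k$. Moreover,
\[
\frac{k!}{k^k}\le\liminf_{m\to\infty}\frac{K^\star(m,n)}{U(m,n)}\le\limsup_{m\to\infty}\frac{K^\star(m,n)}{U(m,n)}<1 .
\]
\end{itemize}
In particular, $K^\star(m,n)/U(m,n)\to1$ as $m\to\infty$ if and only if $n\le4$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For $m\le n+1$, Theorem~\ref{thm:BT} gives $K\le U(m,n)$. For $m\ge n+2$, the $K$ sets of a nondegenerate run are distinct and regular, and have cardinality at most $n$. They remain regular when the instance is perturbed into general position, so $K\le U(m,n)$ by Lemma~\ref{lem:faces}.

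Let now $n\ge5$ and $m\ge L_n$. Each $k$-set of rows lies in $\binom{m-k}{L_n-k}$ sets of $L_n$ rows. By Lemma~\ref{lem:ramsey}, the number of $k$-sets without a witness is therefore at least
\[
\binom m{L_n}\Big/\binom{m-k}{L_n-k}=\binom mk\Big/\binom{L_n}k .
\]
Since $U(m,n)$ counts all $\binom mk$ such sets, this number can be subtracted from it. Together with~\eqref{eq:Uasym}, this proves the upper bounds in ($iv$).

For the last inequality in ($i$), we use Gale's evenness condition~\cite[Thm.~0.7]{Zie95}. Each facet of the cyclic polytope consists of $k$ cyclically adjacent pairs of indices and, if $n$ is even, one of the indices $1,m$. Each proper face is thus a union of at most $k$ of the $2m$ vertices and edges of an $m$-cycle, with possibly $1$ or $m$ added. Hence $U(m,n)\le3\sum_{j\le k}\binom{2m}j\le3(2em/k)^k$. If $k\le m\le n+1$, the inequality follows from $U(m,n)\le2^{2k+1}$.

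\emph{Lower bounds.} By Proposition~\ref{prop:realize}, it suffices to count regular sets of cardinality at most $n$. Rows with $a_i=0$, $d_i=1$, and large $q_i$ can be appended without losing any of them.

Let $r=\lfloor m/k\rfloor$. For $n=2k-1$, start from Lemma~\ref{lem:product}($i$) and apply Lemma~\ref{lem:product}($ii$) $k-1$ times. Discarding the sets of cardinality $2k$ leaves
\[
(2r)^k-(r-1)^k\ge(2^k-1)r^k
\]
regular sets. Adding a zero first column to $A$ gives the same bound for $n=2k$, which completes ($i$). For $n=2k$ and $r\ge3$, starting from Lemma~\ref{lem:planar} instead leaves
\[
(6r-10)(2r)^{k-1}-(2r-5)(r-1)^{k-1}
\]
regular sets. For both parities we obtain $K^\star(m,n)\ge\gamma_n(m/k)^k-O(m^{k-1})$, which completes ($iv$).

Statement ($iii$) follows from Lemma~\ref{lem:quartic} and~\eqref{eq:Uasym}. For ($ii$), start from Lemma~\ref{lem:product}($i$) with $r=2$ and apply Lemma~\ref{lem:product}($iii$) $n-1$ times. All subsets of the resulting $n+1$ rows are regular, and deleting rows covers every $m\le n+1$. The remaining cases with $n\le2$ follow from Lemmas~\ref{lem:product}($i$) and~\ref{lem:planar}.
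\end{proof}

The case $m\le n+1$ is a version, for an arbitrary $C\succ0$, of the classical examples in~\cite{Mur78,Fat79}.

\section{Ties and merely monotone games}
\label{sec:ties}
In~\cite{BT26}, ties are treated heuristically, and merely monotone games are solved by proximal iterations that need not terminate. Finite pivoting in these cases is known to be possible~\cite{CF96}. We show that our step bounds carry over, by combining Charnes' perturbation~\cite{Cha52} with Tikhonov regularization~\cite[Ch.~12]{FP03}. Let
\begin{equation}
C(\varepsilon)\eqdef C+\varepsilon I,\qquad d_i(\varepsilon)\eqdef d_i+\varepsilon^{imn},\quad i=1,\ldots,m .
\label{eq:perturb}
\end{equation}

\begin{theorem}\label{thm:monotone}
Let $C\succeq0$, and let $A$, $b$, $c$, and $d>0$ be arbitrary. For all sufficiently small $\varepsilon>0$, the run of gPAQ on~\eqref{eq:perturb} is nondegenerate and visits the same active sets. It obeys the upper bounds of Theorem~\ref{thm:main}, and it can be executed with $\varepsilon$ as a symbol in polynomially many arithmetic operations per step. It either proves that $Ax\le b$ is infeasible or returns a rational function $x(\varepsilon)$. In the latter case, a v-GNE exists if and only if $x(\varepsilon)$ has a finite limit as $\varepsilon\downarrow0$, and this limit is the v-GNE of least Euclidean norm.
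\end{theorem}
\begin{proof}
After multiplication by $\det C(\varepsilon)$, the entries of $M$ and $q$ are polynomials in $\varepsilon$ of degree at most $n$. Fix $m-2$ columns of $[I\ \,{-M}]$. Cramer's rule gives a nonzero polynomial vector $y(\varepsilon)$, of degree at most $n(m-1)<mn$, that is orthogonal to these columns and to $q$. The $m+1$ summands of
\[
y(\varepsilon)'d(\varepsilon)=y(\varepsilon)'d+\sum_{i=1}^my_i(\varepsilon)\varepsilon^{imn}
\]
involve disjoint sets of powers of $\varepsilon$, so this polynomial is nonzero. By Proposition~\ref{prop:ties}, the run is nondegenerate for all small $\varepsilon>0$, and Theorem~\ref{thm:main} applies.

Each decision of gPAQ is the sign of one of finitely many rational functions of $\varepsilon$, so it is constant for small $\varepsilon$. By Cramer's rule, the numerators and denominators are determinantal expressions in the data, with degrees polynomial in $m$ and $n$. They can be computed by interpolation, and their lowest-order coefficients give the sign.

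The constraints at $t=1$ do not depend on $\varepsilon$. If they are feasible, the last active set gives the solution $x(\varepsilon)$ of~\eqref{eq:vi} for $C(\varepsilon)$. If $\bar x$ is a v-GNE, adding the two variational inequalities and using $C\succeq0$ gives $x(\varepsilon)'(\bar x-x(\varepsilon))\ge0$. Hence $\|x(\varepsilon)\|\le\|\bar x\|$, and a bounded rational function has a limit. Conversely, any finite limit satisfies~\eqref{eq:vi}, and it has least norm by the same inequality.
\end{proof}

\section{Warm starts and equality constraints}
\label{sec:warm}
The warm-started homotopy of~\cite[Sec.~4]{BT26} also has the form~\eqref{eq:lcp}, with a vector $d$ that need not be positive. Our upper bounds used $d>0$ only to normalize the vectors $\ell_i$ in Lemma~\ref{lem:faces}. In general position, the vector $p$ of a witness with $|J|\le n$ can be perturbed to some $\bar p$ with $\ell_i'\bar p>0$ for all $i$, and the points $\ell_i/(\ell_i'\bar p)$ serve equally well. The upper bounds therefore hold for nondegenerate warm-started runs.

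Eliminating $n_e<n$ independent equality constraints preserves strong monotonicity~\cite[Sec.~5]{BT26}. In their presence, the upper bounds hold with $n-n_e$ in place of $n$.

\section{Conclusion}
For fixed $n$, the worst-case number of steps of gPAQ has order $m^{\lceil n/2\rceil}$, the square root of the order of~\eqref{eq:Kmax}. This order is reached for every strongly monotone game by a suitable choice of constraints, so it cannot be lowered by assuming that $C$ is symmetric or well conditioned. The face count of the cyclic polytope is asymptotically exact precisely when $n\le4$.

For $n\ge5$ we have not determined the leading coefficient. The saving in Theorem~\ref{thm:main}($iv$) comes from Ramsey's theorem and is very small, and closing the gap with the factor $k!/k^k$ remains open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ramsey}}
\label{app:ramsey}
Call a matrix $E$ \emph{$Q$-steep} if its entries are positive and
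\[
\frac{E_{jv}}{E_{ju}}>Q\,\frac{E_{iv}}{E_{iu}}\qquad\text{for all } i<j \text{ and } u<v .
\]
We use the following theorem of P\'or~\cite[Thm.~1.3]{Por18}, with the coordinates ordered by growth. Given $D\ge2$, $Q>1$, and $L$, every sufficiently long sequence of vectors in $\rr^D$, any $D$ of which are independent, has a subsequence of length $L$ whose coordinates in a suitable basis are the rows of a $Q$-steep matrix.

\medskip
\begin{proof}
Set $D\eqdef n+2$, $\Lambda\eqdef(D+1)!$, and $Q\eqdef4D^2\Lambda^4$. If the lemma fails, there are instances in general position with arbitrarily many rows in which every $k$-set has a witness. We pass to subsets of the rows a fixed number of times, and the number of remaining rows can always be taken as large as needed.

Apply P\'or's theorem to the $\ell_i$ and then to the $a_i$. In suitable bases, their coordinates form $Q$-steep matrices $E$ and $\Phi$, with $D$ and $n$ columns. Fix a witness of each $k$-set $J=\{j_1<\cdots<j_k\}$, and let $p(J)$ be its vector~\eqref{eq:lift}. Let $P_u(J)$ be the coordinates of $p(J)$ in the basis dual to that of $E$, and let $G_r(J)$ be the coordinates of $A'\lambda$ in the basis of $\Phi$. Then
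\begin{equation}
w_i=\sum_{u=1}^DE_{iu}P_u(J),\qquad G_r(J)=\sum_{j\in J}\lambda_j\Phi_{jr}>0 .
\label{eq:PG}
\end{equation}
Each $P_u$ and each $G_r$ is a fixed linear function of $p(J)\in\rr^D$. Hence any $D+1$ of them are linearly dependent as functions of $J$.

\emph{Step 1: leading coordinates.} Say that $u$ \emph{leads at $i$ for $J$} if
\[
|E_{iu}P_u(J)|\ge\tfrac1D\max_v|E_{iv}P_v(J)| .
\]
The maximum is positive because $p(J)\ne0$. For $i\in J$ we have $w_i=0$, so the most negative term of $w_i$ in~\eqref{eq:PG} is negative and its index leads at $i$.

Color each $k$-set $J$ by listing, for its elements $i$ in order, the index of a most negative term of $w_i$. Color each $(k+1)$-set by listing, for its elements $i$ in order, the index of a term of $w_i$ of largest absolute value when $J$ consists of the other $k$ elements. By Ramsey's theorem, we may assume that both colorings are constant on the rows $1,\ldots,L$. This gives indices $g_0,\ldots,g_{2k}$, independent of $J$, such that:
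\begin{itemize}
\item $g_{2l-1}$ indexes a most negative term at row $j_l$;
\item $g_{2l}$ indexes a term of largest absolute value at every row $i\notin J$ that is preceded by exactly $l$ elements of $J$.
\end{itemize}

From now on, all $k$-sets consist of multiples of $4$ not exceeding $L-3$. Each of the $k+1$ gaps of $J$ then contains three consecutive rows $i-1,i,i+1$. In gap $l$, term $g_{2l}$ is largest at both $i-1$ and $i+1$. By steepness, its absolute value at $i$ exceeds $Q$ times that of any other term. Since $w_i>0$ and $Q>D$, we get $P_{g_{2l}}(J)>0$, whereas $P_{g_{2l-1}}(J)<0$. Steepness applied to the rows $j_l\pm1$ also shows that every index leading at $j_l$ lies in $[g_{2l-2},g_{2l}]$. Therefore
\[
g_0<g_1<\cdots<g_{2k},
\]
and $g_{2l-2}$, $g_{2l-1}$, $g_{2l}$ lead at $j_l-1$, $j_l$, $j_l+1$, respectively.

\emph{Step 2: growth of ratios.} Let $u<v$ be two of the indices $g_0,\ldots,g_{2k}$. If $v$ leads at $i$ for $J$, and $u$ leads at some $j>i$ for $\tilde J$, then
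\begin{equation}
\Bigl|\frac{P_u}{P_v}\Bigr|(\tilde J)\ge\frac1D\frac{E_{jv}}{E_{ju}}\ge\frac QD\frac{E_{iv}}{E_{iu}}\ge4\Lambda^4\Bigl|\frac{P_u}{P_v}\Bigr|(J).
\label{eq:growth}
\end{equation}
Write $J<\tilde J$ if $\max J<\min\tilde J$. In that case~\eqref{eq:growth} holds for all such $u<v$ by Step~1. Also, by~\eqref{eq:PG} and steepness, $G_r/G_{\tilde r}$ grows by a factor of at least $Q$ from $J$ to $\tilde J$ whenever $r>\tilde r$.

\emph{Step 3: matching the two families.} Consider the functions $P_{g_0},\ldots,P_{g_{2k}}$ and $G_1,\ldots,G_n$. Color each pair $J<\tilde J$ by recording, for every ordered pair $(f,\tilde f)$ of them, whether $|f/\tilde f|$ grows by a factor larger than $\Lambda$ from $J$ to $\tilde J$. This is a coloring of $2k$-sets, so it is constant on a large set $X$ of the admissible rows. Call two functions \emph{linked} if neither of their two ratios grows by such a factor.

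Any $D+1$ of the functions include a linked pair. Otherwise they could be ordered as $f_0,\ldots,f_D$ so that $|f_b/f_a|$ grows by a factor larger than $\Lambda$ whenever $a<b$. Take $J^0<\cdots<J^D$ in $X$. In the expansion of $\det[f_b(J^a)]$, removing an inversion multiplies the absolute value of a term by more than $\Lambda=(D+1)!$. The diagonal term thus outweighs all others together, which contradicts linear dependence.

By Step~2, no two of the $P$'s and no two of the $G$'s are linked. Since $D+1=n+3$, among any three of the $P$'s one is linked to some $G_r$. As $k\ge3$, at least $2k-1\ge4$ of them are. Choose four indices $u_1<u_2<u_3<u_4$ among $g_0,\ldots,g_{2k}$, with $P_{u_a}$ linked to $G_{r_a}$. Remove the last $k$ elements from $X$. By comparison with this removed $k$-set, each function $|P_{u_a}|/G_{r_a}$ stays within a factor $\Lambda$ of a constant on the $k$-subsets of $X$. Hence, whenever~\eqref{eq:growth} holds for $u=u_a$, $v=u_{a+1}$, and $J,\tilde J\subseteq X$, we have
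\begin{equation}
\frac{G_{r_a}}{G_{r_{a+1}}}(\tilde J)\ge4\,\frac{G_{r_a}}{G_{r_{a+1}}}(J).
\label{eq:Ggrowth}
\end{equation}
Taking $J<\tilde J$ shows that $r_1>r_2>r_3>r_4$.

\emph{Step 4: a set with a wide gap.} Choose $l$ with $u_2\le g_{2l}\le u_3$. Since $u_1<u_2$ and $u_3<u_4$, we have $1\le l\le k-1$. In $X$, choose $k$-sets $J^-$, $J^+$, $J=\{j_1,\ldots,j_k\}$, and a row $i_0$ such that
\[
j_1<\cdots<j_l<J^-<i_0<J^+<j_{l+1}<\cdots<j_k .
\]
Rescale the columns of $\Phi$ so that row $i_0$ consists of ones, which does not affect~\eqref{eq:Ggrowth}. By steepness, $\Phi_{jr}$ then decreases in $r$ for $j<i_0$ and increases in $r$ for $j>i_0$. In particular, $G_{r_1}(J^-)\le G_{r_2}(J^-)$ and $G_{r_3}(J^+)\ge G_{r_4}(J^+)$.

For $J$, the index $u_2$ leads at a row not exceeding $j_l+1$, and $u_3$ leads at a row not smaller than $j_{l+1}-1$. So~\eqref{eq:Ggrowth} applies to the pair $(J,J^-)$ with $a=1$, and to the pair $(J^+,J)$ with $a=3$. It gives
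\[
G_{r_2}(J)\ge4G_{r_1}(J),\qquad G_{r_3}(J)\ge4G_{r_4}(J).
\]
On the other hand, every row of $\Phi$ is positive and monotone. By~\eqref{eq:PG} and $\lambda_J>0$, each of $G_{r_2}(J)$ and $G_{r_3}(J)$ is at most $G_{r_1}(J)+G_{r_4}(J)$. Adding the two displayed inequalities gives a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:planar}}
\label{app:planar}
\begin{proof}
We repeatedly split one constraint, in the spirit of Barnette's facet splitting~\cite{Bar81}. Let $S_J$ be the convex set of the vectors $p$ in~\eqref{eq:lift} that come from witnesses of $J$. These sets lie in a three-dimensional affine space. If $A_J$ has full row rank, a nonempty $S_J$ is a possibly unbounded open segment parametrized by $s$. By uniqueness of $w$, different sets $J$ have disjoint ranges of $s$.

\emph{Splitting a row.} Fix a row $v$ and an affine function $\psi(p)$. Add a row $h$ with slack $w_h=w_v+\epsilon\psi$, where $\epsilon>0$ is small, so that $d_h>0$. After perturbing $\psi$, we may assume that $a_h$ and $a_v$ are independent and that $\psi$ does not vanish identically on any nonempty $S_J$. Let $J$ be regular before the split. By persistence:
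\begin{itemize}
\item $J$ stays regular if $v\notin J$, or if $\psi>0$ somewhere on $S_J$;
\item $(J\setminus\{v\})\cup\{h\}$ is regular if $v\in J$ and $\psi<0$ somewhere on $S_J$;
\item $J\cup\{h\}$ is regular if $v\in J$ and $\psi$ changes sign on $S_J$.
\end{itemize}
For the last item, take a witness with $\psi=0$ and share $\lambda_v$ equally between $v$ and $h$. At $\epsilon=0$, the equations $w_J=0$, $\psi=0$ have full row rank, because $\psi$ is not constant on $S_J$. Thus each regular set yields at least one of the same cardinality. Each sign change on $S_J$ with $v\in J$ yields two more, of cardinalities $|J|$ and $|J|+1$.

Suppose that $\psi$ changes sign on $S_{\{v\}}$, at a point $p_1$. The new $S_{\{v\}}$ is the part of the old one where $\psi>0$. The new $S_{\{v,h\}}$ lies on the line $\Gamma\eqdef\{w_v=\psi=0\}$. Both have $p_1$ as an endpoint, since the old witness at $p_1$ satisfies all conditions for $\{v,h\}$ except that $\lambda_h=0$.

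\emph{Induction.} Start with a single row $v$ with $a_v\ne0$, and split it with a function that changes sign on $S_{\{v\}}$. Call the new row $\beta$. All four subsets of $\{v,\beta\}$ are regular. The segments $S_{\{v\}}$ and $S_{\{v,\beta\}}$ have a common endpoint, which we call $p_2$, and they are not collinear. Hence there is an affine function $\psi$ such that
\begin{equation}
\psi(p_2)>0\quad\text{and}\quad\psi\text{ changes sign on both }S_{\{v\}}\text{ and }S_{\{v,\beta\}}.
\label{eq:invariant}
\end{equation}
Given~\eqref{eq:invariant}, let $p_1$ and $p_3$ be the zeros of $\psi$ on these two segments, and split $v$ with $\psi$. In the new instance there is a point $p_0\ne p_1$ such that
\[
]p_0,p_1[\ \subseteq S_{\{v,h\}},\qquad ]p_1,p_2[\ =S_{\{v\}},\qquad ]p_2,p_3[\ =S_{\{v,\beta\}} .
\]
The ranges of $s$ are disjoint, so $s$ is strictly monotone along $p_0,p_1,p_2,p_3$. Hence $p_1$ lies between $p_0$ and $p_3$ on $\Gamma$, while $p_2\notin\Gamma$. There is therefore an affine function with signs $+,-,+,-$ at $p_0,p_1,p_2,p_3$. It satisfies~\eqref{eq:invariant} and also changes sign on $S_{\{v,h\}}$, and we use it for the next split.

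The split leading to $m=3$ gives seven regular sets of cardinality at most two and one of cardinality three. Each later split adds at least four and two, respectively, which gives $4m-5$ and $2m-5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quartic}}
\label{app:quartic}
\begin{proof}
\emph{Step 1: a limit problem.} Let $\tau_i\eqdef2^i$ for $i=1,\ldots,r$, and define
\[
\mu_l\eqdef\sum_i\lambda_i\tau_i^l,\qquad \Pi(\tau)\eqdef\tau^4-\sigma\tau^3+\pi_2\tau^2+\pi_1\tau+\pi_0 .
\]
Let $J=H_1\cup H_2$, where $H_1$ is $\{j\}$ or $\{j,j+1\}$, and $H_2$ is $\{h\}$ or $\{h,h+1\}$. With $\lambda_{\bar J}=0$, consider the linear system
\begin{equation}
\mu_0=1,\qquad4\mu_1=\sigma,\qquad2\mu_2=\pi_2,\qquad\Pi(\tau_i)=0\quad(i\in J)
\label{eq:limit}
\end{equation}
in the unknowns $\lambda_J,\sigma,\pi_0,\pi_1,\pi_2$. We claim that, if $h-j$ exceeds an absolute constant, it has full row rank and a solution with $\lambda_J>0$, $\sigma>0$, and $\Pi(\tau_i)>0$ for all $i\notin J$.

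Set $\lambda_i=\alpha/|H_1|$ for $i\in H_1$, and
\[
\Pi(\tau)=(\tau-\tau_j)(\tau-\tau_{\max H_1})(\tau-\tau_h)(\tau-\rho\tau_h).
\]
Fix $\lambda_{h+1}=0$ if $|H_2|=1$, and $\rho=2$ if $|H_2|=2$. Divide the first three equations in~\eqref{eq:limit} by $1$, $\tau_h$, and $\tau_h^2$. Up to changes of order $2^{j-h}$ in the coefficients, they read
\[
\alpha+\lambda_h+\lambda_{h+1}=1,\qquad4\lambda_h+8\lambda_{h+1}=1+\rho,\qquad2\lambda_h+8\lambda_{h+1}=\rho .
\]
This system is nonsingular in the three free unknowns. Its solution is $(\alpha,\lambda_h,\rho)=(\frac12,\frac12,1)$ in the first case and $(\alpha,\lambda_h,\lambda_{h+1})=(\frac38,\frac12,\frac18)$ in the second. For large $h-j$, the exact solution therefore has $\lambda_J>0$, with $\frac12<\rho<2$ in the first case. So $\Pi$ has the required signs, and $\sigma$ is the sum of its four positive roots.

For the rank, suppose first that $|J|\ge3$. By Vandermonde's determinant, the first three equations are independent in $\lambda_J$, and the others, which do not involve $\lambda_J$, are independent in the coefficients of $\Pi$. If $|J|=2$, the system is block triangular and nonsingular in $\lambda_j$, $\sigma$, $\pi_2$, and $(\pi_0,\pi_1)$. This proves the claim. Fix one solution for each such $J$, and let $T$ exceed all their values of $\sigma$.

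\emph{Step 2: $n=4$.} Let $r=m-2$, and label the two remaining rows by $+$ and $-$. For large $R$, set $\Delta\eqdef\diag(R^4,R^2,R,2)$, $\kappa_i\eqdef\tau_i^3+R\tau_i/4$, and $A\eqdef\hat A\Delta^{1/2}$, where
\[
\begin{array}{lll}
\hat a_i=(1,\,-\kappa_i/R^2,\,\tau_i,\,\tau_i^2), & q_i=-\kappa_i, & d_i=R^4-\tau_i^4-3T\kappa_i,\\[3pt]
\hat a_\pm=(1/R,\,\pm1,\,0,\,0), & q_\pm=\pm2R^2, & d_\pm=R^3-R^2(2T\mp6T).
\end{array}
\]
Then $d>0$ for large $R$. We have $M\lambda=\hat A\Delta\xi$, with $\xi\eqdef\Delta^{-1/2}B\Delta^{1/2}\hat A'\lambda$. Since $B$ is unit upper triangular, $\Delta^{-1/2}B\Delta^{1/2}\to I$ as $R\to\infty$. As a linear function of $\lambda$, the vector $\xi$ thus tends to $(\mu_0,\lambda_+-\lambda_-,\mu_1,\mu_2)$.

Consider $\tilde w\eqdef M\lambda+\theta q-d$ with $\theta>0$, and introduce auxiliary unknowns $\sigma,\pi_0,\pi_1,\pi_2$ through
\begin{equation}
\xi_1=1+\frac{\pi_0}{R^4},\qquad\xi_2=\sigma-\theta+3T,\qquad\xi_3=\frac\sigma4+\frac{\pi_1}R,\qquad\xi_4=\frac{\pi_2}2 .
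\label{eq:aux}
\end{equation}
Substitution gives
\[
\tilde w_i=\Pi(\tau_i),\qquad\tilde w_\pm/R^2=2T\pm(\sigma+\theta-3T)+\pi_0/R^3 .
\]
As $R\to\infty$, the equations~\eqref{eq:aux} and $\tilde w_J=0$ tend to~\eqref{eq:limit} together with $\lambda_+-\lambda_-=\sigma-\theta+3T$. The two extra scaled slacks tend to $2T\pm(\sigma+\theta-3T)$. Since $0<\sigma<T$, each solution from Step~1 extends in three ways, according to the set $H$ of active extra rows:
\[
\begin{array}{lll}
H=\varnothing: & \theta=3T+\sigma, & \\
H=\{+\}: & \theta=T-\sigma, & \lambda_+=2T+2\sigma,\\
H=\{-\}: & \theta=5T-\sigma, & \lambda_-=2T-2\sigma .
\end{array}
\]
In each case $\theta$, $\lambda_H$, and the inactive slacks are positive. The added equations are nonsingular in $(\theta,\lambda_H)$, so the limit system has full row rank. By persistence, for large $R$ the exact system has full row rank and a solution with the same strict signs. Then $(\lambda/\theta,-1/\theta)$ is a witness of $W\eqdef J\cup H$. Eliminating the auxiliary unknowns by~\eqref{eq:aux} shows that $[M_{WW}\ \,q_W]$ has full row rank. The witness puts $q_W$ in the range of $[M_{WW}\ \,d_W]$, so $W$ is regular.

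There are $m^2/2-O(m)$ admissible pairs $(j,h)$. Each gives $12$ regular sets, of which $10=\gamma_4$ have cardinality at most four, and different pairs give different sets.

\emph{Step 3: $n=3$.} Take $r=m$, omit the rows $\pm$ and the second coordinate, and set $d_i=R^4-\tau_i^4$. The second equation in~\eqref{eq:aux} is replaced by $\sigma=\theta$, and the same argument shows that every set $J$ from Step~1 is regular. Each admissible pair $(j,h)$ gives four such sets, of which $3=\gamma_3$ have cardinality at most three.
\end{proof}

\end{document}
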